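# Learning Gaussian Mixtures with Convex Losses: $K$ Classes Require $K(K-1)/2$ Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Loureiro et al. obtained exact learning curves for linear models trained with a convex loss on a mixture of $K$ Gaussians with arbitrary covariances. We determine how far the choice of loss can lower these curves in the worst case. Let the model have $L$ outputs, and let $m\le K$ be the largest integer with $m(m-1)/2\le L$. For every differentiable convex loss satisfying standard growth conditions, we construct a balanced mixture that a linear classifier separates almost perfectly, but on which the trained outputs have error at least $1-m/K-o(1)$. This holds with infinite data and for every rule that turns outputs into labels. One-versus-one training on $m$ classes matches the bound. A guarantee of vanishing error therefore requires exactly $K(K-1)/2$ outputs. The same count holds for non-differentiable losses if approximate minimisers or singular covariances are allowed. Strictly convex losses, including the cross-entropy, can be forced to distinguish only two classes out of $K$, however many outputs they use.

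## 1 Introduction

A linear classifier on $K$ classes has $K-1$ free scores, and it is almost always trained by minimising a convex function of them. For Gaussian classes with a common covariance, nothing is lost in the limit of abundant data: the cross-entropy is well specified and recovers the Bayes classifier. When the covariances differ, the linear model is misspecified and this argument no longer applies.

Loureiro, Sicuro, Gerbelot, Pacco, Krzakala and Zdeborová [1] gave an exact high-dimensional formula for this setting, covering general means, covariances and convex losses. Their Appendix B also allows any number $L$ of outputs and a general map from outputs to labels. The formula evaluates a given loss on a given mixture. It leaves open whether some loss is good on all mixtures.

We ask for the weakest guarantee of this kind. *If some linear classifier makes almost no errors, does training with unlimited data also make almost no errors?* The answer depends on $L$, and we find the dependence exactly.

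**Model definition.** The label $y$ is uniform on $[K]$, with $K\ge2$. Given $y=k$, the input is $x\sim\mathcal N(\mu_k,\Sigma_k)$ in $\mathbb R^d$. Covariances are positive definite unless we say otherwise. We write $\mathbb E_k$ for the expectation given $y=k$.

A *loss with $L$ outputs* is a family of functions $\ell_1,\dots,\ell_K$ on $\mathbb R^L$. We study minimisers $(W^\star,b^\star)$ of the population risk

$$\mathcal R(W,b)=\mathbb E\,\ell_y(Wx+b),\qquad W\in\mathbb R^{L\times d},\ b\in\mathbb R^L. \tag{1}$$

An *$\eta$-minimiser* is a point with risk at most $\inf\mathcal R+\eta$. We compare two errors:

$$\epsilon_{\rm lin}=\inf_{s:\,\mathbb R^d\to\mathbb R^K\text{ affine}}\mathbb P\Big[s_y(x)\le\max_{l\ne y}s_l(x)\Big],\qquad \epsilon_{\rm dec}(W)=\inf_{\varphi:\,\mathbb R^L\to[K]}\mathbb P[\varphi(Wx)\ne y].$$

The first is the error of the best linear classifier. The second is the error of the best measurable decoder of the outputs, which may be non-linear and may depend on the mixture. A lower bound on $\epsilon_{\rm dec}$ thus applies to the argmax rule and to any classifier fitted afterwards on the outputs.

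The *error floor* of a loss is

$$\mathrm{Floor}(\ell)=\lim_{\delta\to0^+}\ \sup\ \epsilon_{\rm dec}(W^\star),$$

where the supremum runs over all dimensions, all mixtures with $\epsilon_{\rm lin}\le\delta$, and all minimisers of (1). Throughout,

$$m(L)=\max\Big\{m\le K:\ \tbinom m2\le L\Big\}=\min\Big\{K,\ \Big\lfloor\tfrac{1+\sqrt{1+8L}}2\Big\rfloor\Big\}.$$

Our **main contributions** are as follows.

**(C1)** In Sec. 2 and Appendix A we prove that every differentiable convex loss with $L$ outputs has floor at least $1-m(L)/K$. With the usual $K$ outputs, no such loss can guarantee to learn more than about $\sqrt{2K}$ of the classes.

**(C2)** In Sec. 2 and Appendix B we show that this bound is attained for all $K$ and $L$. With $K(K-1)/2$ outputs, a one-versus-one loss has error at most $4e(K-1)\,\epsilon_{\rm lin}$ on every Gaussian mixture.

**(C3)** In Sec. 2 and Appendix C we treat non-differentiable losses. They still need $K(K-1)/2$ outputs, in the two senses made precise in Theorem 4, although a kink can lower the floor.

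**(C4)** In Sec. 3 we show that the standard smooth losses have floor at least $1-2/K$. For the cross-entropy we give an explicit example in the proportional regime of [1], with diagonal covariances and polynomial condition number.

**Relation to previous work.** Exact asymptotics for Gaussian mixtures appear in [1, 2, 3], and further tools for matrix-valued estimators were developed in [4, 5]. The optimal loss for two classes with a common covariance is studied in [6]. The barriers of [7, 8] for convex penalties concern estimation from limited data in a well-specified regression model. Our obstruction persists with infinite data.

Anderson and Bahadur [9] described the best linear rules for two Gaussians with different covariances. It is also known that one outlying class can dominate Fisher's multi-class criterion [10]. The example of Sec. 3.2 is in that spirit. Theorem 1 shows that redesigning a differentiable convex loss cannot cure the problem without adding outputs.

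The closest lower bounds for general convex surrogates are those of Long and Servedio [11], Ben-David et al. [12] and Diakonikolas et al. [13]. They concern two classes and use label noise or adversarial distributions. Here each class is a single Gaussian and no label is corrupted. By Theorem 2, two such classes cost a convex loss only a constant factor, so the failure we find starts at three classes.

For exactly separable data, suitable convex losses with $K$ outputs do find a separator [14]. Our result shows that this guarantee does not survive Gaussian tails. The idea of counting the outputs of a convex surrogate comes from Ramaswamy and Agarwal [15]. For unrestricted predictors, their convex calibration dimension of the zero-one loss is $K-1$. For linear predictors on Gaussian classes, we find that the count is quadratic.

One-versus-one training and output codes are classical [16], and their expressive power is compared in [17]. Expressive power is not the issue here, since $K-1$ good linear features exist in all our examples.

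## 2 Technical results

We use the following assumptions.

**(A1)** Each $\ell_k:\mathbb R^L\to[0,\infty)$ is convex, and $\ell_k(u)\le Ce^{C|u|}$ for some $C$.

**(A2)** The sum $\sum_k\ell_k$ is coercive.

**(A3)** Each $\ell_k$ is differentiable.

Assumption (A2) excludes directions in which the outputs can drift at no cost to any class. The cross-entropy $\mathrm{CE}_k(u)=\log\sum_le^{u_l}-u_k$ satisfies it when regarded as a loss on the $(K-1)$-dimensional space $\mathbf 1^\perp\subset\mathbb R^K$. The directions that class $k$ ignores form the subspace

$$N_k=\{v:\ \ell_k(u+tv)=\ell_k(u)\text{ for all }u\text{ and }t\}.$$

**Theorem 1 (Lower bound for every loss).** *Assume (A1)–(A3), and let $\delta>0$. There is a mixture in dimension $d\le L+K$ with $\epsilon_{\rm lin}\le\delta$ for which (1) has a minimiser, and every minimiser satisfies*

$$\epsilon_{\rm dec}(W^\star)\ \ge\ 1-\frac{m(L)}K-\delta .$$

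*If $N_k=\{0\}$ for some $k$, the bound holds with $2$ in place of $m(L)$.*

For the matching upper bound, define a smoothed hinge by $h(z)=\frac12(1-z)_+^2$ for $z\ge0$ and $h(z)=\frac12-z$ for $z<0$. Given $2\le m\le K$, use one output $u_{ij}=-u_{ji}$ for each pair $i<j\le m$, and set

$$\ell_i(u)=\sum_{j\le m,\ j\ne i}h(u_{ij})\quad(i\le m),\qquad \ell_i=0\quad(i>m). \tag{2}$$

This loss satisfies (A1)–(A3). We decode by returning the class $i\le m$ with $u_{ij}>0$ for all $j$, when there is one.

**Theorem 2 (One-versus-one).** *For every mixture, even with singular covariances, every $\eta$-minimiser of the loss (2) has error at most*

$$1-\frac mK+4e(m-1)\,\epsilon_{\rm lin}+2\eta .$$

The two theorems together give the best possible floor.

**Corollary 3.** *Among losses with at most $L$ outputs that satisfy (A1)–(A3),*

$$\min_\ell\ \mathrm{Floor}(\ell)=1-\frac{m(L)}K .$$

*A zero floor is achievable if and only if $L\ge K(K-1)/2$.*

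For example, with $100$ classes and $100$ outputs the best floor is $86\%$, and a zero floor takes $4950$ outputs.

**The case of non-differentiable losses.** Hinge-type losses are covered by the next result.

**Theorem 4.** *Assume only (A1) and (A2).*

*(a) For all $\delta,\eta>0$ there are a mixture with $\epsilon_{\rm lin}\le\delta$ and an $\eta$-minimiser with $\epsilon_{\rm dec}\ge1-m(L)/K-\delta$.*

*(b) If $L<K(K-1)/2$, there is $c_\ell>0$ with the following property. For every $\delta>0$, some mixture with possibly singular covariances has $\epsilon_{\rm lin}\le\delta$ and an exact minimiser with $\epsilon_{\rm dec}\ge c_\ell$.*

*(c) Assumption (A3) cannot be dropped from Theorem 1. For $K=3$ and $L=2$, some loss has floor strictly below $1/3$.*

**Narrative of the proof.** The proof of Theorem 1 has three steps.

First, we use the subspaces $N_k^\perp$ to split the classes into at most $m(L)$ groups. Whenever the gradients of the classes in a group sum to zero, each of them lies in the span of directions that matter to classes outside the group. This step is a linear-algebra version of the fact that a graph of chromatic number $c$ has at least $\binom c2$ edges.

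Second, we give the learner coordinates that reveal the group, together with decoy coordinates that reveal almost nothing. We choose the decoys so that the rank of their learned weights is as large as possible. At such a minimiser, any gradient of the above kind can be cancelled exactly by choosing how a new coordinate behaves on the classes outside the group.

Third, we use this cancellation to append $K$ coordinates whose argmax is the correct label with high probability, but along which the risk has zero gradient. By convexity, the learner gives them weight zero.

**Scope.** The hard mixture in Theorem 1 depends on the loss, and the theorem concerns the unpenalised population risk. Penalties and finite samples are treated only for the cross-entropy, in Sec. 3.2. We give no general bound on the condition number of the covariances. It must grow as $\delta\to0$: if the covariances stay within a fixed factor of each other, Fisher's discriminant directions separate every pair of classes as $\epsilon_{\rm lin}\to0$.

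## 3 Results for standard losses

### 3.1 Strictly convex losses, ensembles and output codes

If one of the $\ell_k$ is strictly convex, then $N_k=\{0\}$ and Theorem 1 gives a floor of at least $1-2/K$. This covers the cross-entropy, the square loss with any label encoding, one-versus-all logistic regression, and versions of these with fixed class weights.

Combining finitely many of these losses does not help. Their concatenation is a single loss with $N_k=\{0\}$, so one mixture defeats all of them at once. It also defeats any selection or stacking of their outputs.

An output code with entries in $\{-1,0,1\}$ trains one binary classifier per column [16]. Suppose each column contains both signs and is trained with the logistic loss. A code with $L$ columns then guarantees at most $m(L)$ classes, even if the decoder reads the real-valued scores. If some class takes part in every column, it guarantees at most two.

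### 3.2 A plateau in the learning curve of the cross-entropy

Fix $K\ge3$ and $\delta\in(0,1/2]$, and set $t=\sqrt{8\log(K/\delta)}$. Split $\mathbb R^d=\mathbb R^K\times\mathbb R^K\times\mathbb R^{d-2K}$ and define

$$\begin{aligned}\mu_1&=(te_1,\,0,\,0),&\Sigma_1&=\mathrm{diag}(I,\,M^2I,\,I),\\ \mu_k&=(\tfrac\delta2e_k,\,te_k,\,0),&\Sigma_k&=I\qquad(k\ge2).\end{aligned}\tag{3}$$

The first block separates class 1 from the rest. The second block separates the remaining classes, but class 1 has a large variance there. As in [1], draw $n=\alpha d$ samples and minimise

$$\sum_{\nu=1}^n\mathrm{CE}_{y^\nu}\Big(\frac{Wx^\nu}{\sqrt d}+b\Big)+\lambda\,r(W),\tag{4}$$

where $\lambda\ge0$ and $r(W)$ is $\frac12\|W\|_{\rm F}^2$ or $\|W\|_1$.

**Proposition 5.** *The mixture (3) has $\epsilon_{\rm lin}\le\delta$. There is $C=C(K)$ such that, if $M\ge\delta^{-C}$, $d\ge2K$ and $\alpha\ge(1+\lambda)M^7$, then with probability at least $1-\delta$ every minimiser of (4) has generalisation error at least $1-2/K-\delta$.*

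The means and covariances in (3) are bounded uniformly in $d$, as required in [1]. Inflating the variance of one class in $K$ directions thus keeps the learning curve at or above $1-2/K-\delta$ at all large sample complexities. The proof is in Appendix D.

# Appendix

## A Proof of Theorem 1

Sections A.1–A.3 need only (A1) and (A2), except where gradients appear. Put $A_k=N_k^\perp$, and $A_S=\sum_{k\in S}A_k$ for $S\subset[K]$. Every gradient of $\ell_k$ lies in $A_k$. Assumption (A2) implies $\bigcap_kN_k=\{0\}$.

### A.1 Required background

For a possibly degenerate Gaussian vector $U$, let $\mathrm{dir}(U)$ be the range of its covariance.

**Lemma 6.** *Let $U$ be a Gaussian vector in $\mathbb R^L$.*

*(a) If $v\notin N_k$ and $z$ is an independent standard normal variable, then $M\mapsto\mathbb E\,\ell_k(U+Mzv)$ is strictly increasing and unbounded on $[0,\infty)$.*

*(b) If $\mathbb E\,\ell_k(tU)$ stays bounded as $t\to+\infty$, then $\mathrm{dir}(U)\subset N_k$.*

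*(c) Let $\ell_k$ be differentiable and $v\in\mathrm{dir}(U)$. If $\mathbb E[\xi\,v^\top\nabla\ell_k(U)]=0$ for every affine function $\xi$ of $U$, then $v\in N_k$.*

*Proof.* Suppose $\ell_k$ is affine on a line $u_0+\mathbb Rv$. Being non-negative, it is constant there. The inequality

$$\ell_k(u+tv)\le\tfrac12\ell_k(2u-u_0)+\tfrac12\ell_k(u_0+2tv)$$

shows that it is bounded, hence constant, on every parallel line. So $v\in N_k$.

(a) By this observation, Jensen's inequality in $z$ is strict for $M>0$. The function of $M$ is therefore convex with a strict minimum at $0$, which gives both claims.

(b) The quotient $(\ell_k(tu)-\ell_k(0))/t$ increases in $t$ to a non-negative limit. By monotone convergence, this limit is zero almost surely at $u=U$. Hence $\ell_k\le\ell_k(0)$ on the support of $U$, which is an affine space. So $\ell_k$ is constant on every line in that space, and the observation applies.

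(c) Assume $v\ne0$. Let $Q$ be the covariance of $U$, with pseudo-inverse $Q^+$, and put $\xi=v^\top Q^+(U-\mathbb EU)/(v^\top Q^+v)$. Then $\xi$ is a centred non-degenerate Gaussian independent of $U-\xi v$. Convexity gives

$$\mathbb E\,\ell_k(U)-\mathbb E\,\ell_k(U-\xi v)\le\mathbb E[\xi\,v^\top\nabla\ell_k(U)]=0 .$$

By (a), $v\in N_k$. ∎

A differentiable convex function has a continuous gradient, and under (A1) this gradient grows at most exponentially. This justifies the limits and derivatives taken under expectations below.

### A.2 Reformulation in terms of Gaussian variables

Let $z_0,z_1,\dots$ be independent standard normal variables, independent of $y$. Let $\mathcal F_p$ be the finite-dimensional space of random variables

$$\xi=\nu_y+\sum_{a=0}^p\gamma_{y,a}z_a$$

with deterministic coefficients. Any finite list of such variables is a Gaussian mixture, possibly singular.

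For an output $u\in\mathcal F_p^L$, write $\mathcal R(u)=\mathbb E\,\ell_y(u)$. Under (A3), define the linear map

$$G_u(\xi)=\mathbb E[\xi\,\nabla\ell_y(u)]\in\mathbb R^L .$$

Let $\mathcal X$ be a space of variables that contains the components of $u$. By convexity,

$$u\text{ minimises }\mathcal R\text{ on }\mathcal X^L\iff G_u=0\text{ on }\mathcal X.\tag{5}$$

Fix $\sigma>0$ and put $Z=1+\sigma z_0$. For $S\subset[K]$, define the *gate* $\chi_S=Z\,\mathbb I[y\in S]$, and write $\chi_k=\chi_{\{k\}}$. Given a partition of $[K]$ into groups $S$, and further variables $\phi=(\phi_1,\dots,\phi_p)$, consider the outputs

$$u=b+\sum_Sw_S\chi_S+\sum_{a=1}^pw_a\phi_a,\qquad b,w_a\in\mathbb R^L,\quad w_S\in A_S.\tag{6}$$

The restriction $w_S\in A_S$ costs nothing, because a component in $A_S^\perp=\bigcap_{k\in S}N_k$ does not affect the risk. So a minimiser over (6) also minimises $\mathcal R$ among all affine functions of the gates and $\phi$.

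**Lemma 7.** *If $(z_0,\phi)$ is non-degenerate in every class, then $\mathcal R$ is coercive in the parameters of (6).*

*Proof.* The risk is finite and convex. It therefore suffices to show that if $\mathcal R(tu)$ is bounded for $t\ge0$, then all the parameters of $u$ vanish. In a class $k\in S$ we have

$$\mathrm{dir}(u)=\mathrm{span}(w_S,w_1,\dots,w_p).\tag{7}$$

Lemma 6(b) gives $w_a\in\bigcap_kN_k=\{0\}$ and $w_S\in A_S\cap A_S^\perp=\{0\}$. Then $u=b$, and $b=0$ by (A2). ∎

### A.3 Finding the groups

**Lemma 8.** *There is a partition of $[K]$ into $c\le m(L)$ groups such that, for every group $S$,*

$$g_k\in A_k\ \ (k\in S),\quad\sum_{k\in S}g_k=0\qquad\Longrightarrow\qquad g_k\in A_{S^c}\ \text{ for all }k\in S.\tag{8}$$

*If $A_k=\mathbb R^L$ for some $k$, one can take $c\le2$.*

*Proof.* We choose groups $S_1,S_2,\dots$ in turn, starting from $B_0=\{0\}$. At step $q$, consider the images in $\mathbb R^L/B_{q-1}$ of the spaces $A_k$ of the unassigned classes. Let $D_q$ be the largest dimension of such an image. Starting from a class that attains $D_q$, choose a maximal set $S_q$ of unassigned classes whose images form a direct sum. Put $B_q=B_{q-1}+A_{S_q}$.

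If $\sum_{k\in S_q}g_k=0$, directness gives $g_k\in B_{q-1}\subset A_{S_q^c}$. This proves (8).

By maximality, the image of each class that is still unassigned meets $B_q/B_{q-1}$ non-trivially. Hence $D_{q+1}\le D_q-1$. If the process takes $c$ steps, then $D_q\ge c-q$, and so

$$L\ \ge\ \dim B_c\ \ge\ \sum_{q=1}^cD_q\ \ge\ \binom c2 .$$

Also $c\le K$. Finally, if some $A_k=\mathbb R^L$, then $B_1=\mathbb R^L$ and $S_2$ takes all the remaining classes. ∎

### A.4 Finding the decoys

Fix the partition of Lemma 8, and choose $\sigma$ so that $\mathbb P[Z\le0]<\delta$. Call $\phi=(\phi_1,\dots,\phi_p)$ a *list of decoys* if:

1. $\phi_a-z_a\in\mathcal F_{a-1}$ for every $a$;
2. in every class, the law of $(z_0,\phi)$ is at total variation distance strictly less than $\delta$ from $\mathcal N(0,I_{p+1})$.

The empty list qualifies. Condition 1 makes $(z_0,\phi)$ non-degenerate in every class, so Lemma 7 applies.

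If $(z_0,\phi)$ were independent of $y$, a rule that sees it together with the group of $y$ would be correct with probability at most $c/K$. Condition 2 therefore gives

$$\text{every function of the gates and }\phi\text{ has error at least }1-\frac cK-\delta.\tag{9}$$

For an output $u$ of the form (6), put

$$\mathcal V(u)=\mathrm{span}(w_1,\dots,w_p),\qquad \mathcal G_k(u)=G_u\big(\mathbb I[y=k]\,\mathcal F_p\big),\qquad \mathcal G(u)=\sum_k\mathcal G_k(u)=G_u(\mathcal F_p).$$

By (7) and Lemma 6(c), for each group $S$ and each $k\in S$,

$$v\in\mathcal V(u)+\mathbb Rw_S\ \text{ and }\ v\perp\mathcal G_k(u)\qquad\Longrightarrow\qquad v\in N_k.\tag{10}$$

In particular, $\mathcal V(u)\cap\mathcal G(u)^\perp=\{0\}$.

**Lemma 9.** *There are a list of decoys and a minimiser $u$ over (6) such that $\mathbb R^L=\mathcal V(u)\oplus\mathcal G(u)^\perp$.*

*Proof.* To each list of decoys, assign the smallest value of $\dim\mathcal V$ among its minimisers. This is an integer between $0$ and $L$. Choose a list $\phi_1,\dots,\phi_p$ for which it is largest, and call that value $D$.

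Let $\xi_1,\dots,\xi_q$ be a basis of $\mathcal F_p$, and append the variables

$$\phi_{p+a}=z_{p+a}+\tau\xi_a,\qquad a=1,\dots,q .$$

For small $\tau>0$, the longer list is again a list of decoys. By the choice of $D$, it has a minimiser $u_\tau$ with $\dim\mathcal V(u_\tau)\le D$.

The risk is convex in the parameters, jointly continuous in them and in $\tau$, and coercive at $\tau=0$. Hence, along some sequence $\tau\to0$, the parameters of $u_\tau$ converge to those of a minimiser at $\tau=0$. At $\tau=0$ the new variables are independent noise, so their weights vanish by Lemma 6(a). The limit $u$ is thus a minimiser for the original list, and $\dim\mathcal V(u)\ge D$.

We now bound $\dim\mathcal G(u)$. By (5), $G_{u_\tau}(\phi_{p+a})=0$, which reads

$$\tau\,G_{u_\tau}(\xi_a)=-G_{u_\tau}(z_{p+a}).\tag{11}$$

Let $w_{p+a}$ be the new weights of $u_\tau$, and suppose $\sum_a\beta_aw_{p+a}=0$. Then $\sum_a\beta_az_{p+a}$ is centred and independent of $(y,u_\tau)$, so $G_{u_\tau}$ vanishes on it. By (11), $G_{u_\tau}(\sum_a\beta_a\xi_a)=0$.

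It follows that the rank of $G_{u_\tau}$ on $\mathcal F_p$ is at most the rank of the new weights, which is at most $D$. Since $G_{u_\tau}\to G_u$ on $\mathcal F_p$,

$$\dim\mathcal G(u)\le D\le\dim\mathcal V(u).$$

Together with $\mathcal V(u)\cap\mathcal G(u)^\perp=\{0\}$, this proves the lemma. ∎

### A.5 Proof of Theorem 1 using the groups and decoys

Take $u$ from Lemma 9, and abbreviate $\mathcal V$, $\mathcal G_k$, $\mathcal G$ and $G=G_u$.

**Making the outputs non-degenerate.** Write $w_S=r_S+v_S$ with $r_S\in\mathcal V$ and $v_S\in\mathcal G^\perp$. By (10), $v_S\in N_k$ for every $k\in S$. Replacing $w_S$ by $r_S$ therefore changes neither $\ell_y(u)$ nor $\nabla\ell_y(u)$, and we make this replacement for every group. Now $u-b$ takes values in $\mathcal V$, and in every class it is a non-degenerate Gaussian on $\mathcal V$.

**Cancelling the gradient of each class.** Let $S$ be a group, and put $g_k=G(\chi_k)$ for $k\in S$. Then $g_k\in A_k$, and $\sum_{k\in S}g_k=G(\chi_S)=0$ by (5). So $g_k\in A_{S^c}$ by (8). We claim that in fact

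$$g_k\in\sum_{l\notin S}\mathcal G_l .\tag{12}$$

Let $v$ be orthogonal to $\mathcal G_l$ for all $l\notin S$, and write $v=r+v'$ with $r\in\mathcal V$ and $v'\in\mathcal G^\perp$. Then $r$ is also orthogonal to these spaces. By (10), $r\in N_l$ for all $l\notin S$, and hence $r\perp g_k$. Moreover $v'\perp g_k$, because $g_k\in\mathcal G$. So $v\perp g_k$, which proves (12).

By (12), there is $\psi_k\in\mathcal F_p$ that vanishes when $y\in S$ and satisfies $G(\chi_k+\psi_k)=0$.

**Hiding a classifier.** For $k\in S$ and $\theta>0$, define

$$s_k=\chi_S+\theta(\chi_k+\psi_k).$$

Then $G(s_k)=0$. When $y=k\in S$, these scores are

$$s_k=(1+\theta)Z,\qquad s_l=Z\quad(l\in S,\ l\ne k),\qquad s_l=\theta\psi_l\quad(l\notin S).$$

As $\theta\to0$, the error of their argmax tends to $\mathbb P[Z\le0]<\delta$. Fix $\theta$ so that this error is below $\delta$. Let $z'_1,\dots,z'_K$ be fresh standard normal variables. Fix $\theta'>0$ so small that the scores $s_k+\theta'z'_k$ also have error below $\delta$.

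Let $\tilde u$ be the coordinates of $u-b$ in a basis of $\mathcal V$. The required mixture is

$$x=\big(\tilde u,\ s_1+\theta'z'_1,\ \dots,\ s_K+\theta'z'_K\big).$$

It has dimension at most $L+K$, positive definite covariances, and $\epsilon_{\rm lin}\le\delta$.

**Identifying the minimisers.** Take any affine output of $x$, and delete from it the terms in $z'$. The components of the result lie in the kernel of $G$, so by (5) its risk is at least $\mathcal R(u)$. If any of the last $K$ coordinates has a non-zero weight, restoring $z'$ strictly increases the risk, by Lemma 6(a) and $\bigcap_kN_k=\{0\}$.

Since $u$ is itself an affine function of $x$, it is a minimiser, and every minimiser depends on $x$ only through $\tilde u$. But $\tilde u$ is a function of the gates and decoys. By (9), every minimiser has $\epsilon_{\rm dec}\ge1-c/K-\delta$. The two bounds on $c$ in Lemma 8 complete the proof. ∎

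## B Proof of Theorem 2

The argument compares an optimally rescaled hinge loss with a tail probability, as in the theory of buffered probabilities [18]. Let $\bar\Phi$ be the standard normal tail, and put $\Psi(t)=\mathbb E(z-t)_+=\int_t^\infty\bar\Phi$.

Fix a linear classifier $s$, and let $\epsilon_k$ be its error in class $k$. We claim that for every pair $i\ne j$,

$$\inf_{f\text{ affine}}\big[\mathbb E_i(1-f)_++\mathbb E_j(1+f)_+\big]\le2e\max(\epsilon_i,\epsilon_j).\tag{13}$$

If the maximum is at least $1/2$, take $f=0$. Otherwise, let $t>0$ satisfy $\bar\Phi(t)>\max(\epsilon_i,\epsilon_j)$. Let $a=s_i-s_j$ have mean $a_k$ and standard deviation $\sigma_k$ in class $k$. Then $a_i>0>a_j$, $a_i\ge t\sigma_i$ and $-a_j\ge t\sigma_j$.

For $t'<t$, set

$$f=1+\beta\,(a-a_i+t'\sigma_i),\qquad \beta=\frac2{a_i-a_j-t'(\sigma_i+\sigma_j)}>0 .$$

The bracket in (13) then equals $\beta(\sigma_i+\sigma_j)\Psi(t')$, which is at most $2\Psi(t')/(t-t')$.

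Put $H=-(\log\bar\Phi)'(t)$. Log-concavity gives $\bar\Phi(v)\le\bar\Phi(t)e^{-H(v-t)}$ for all $v$. Choosing $t'=t-1/H$ yields $\Psi(t')/(t-t')\le e\,\bar\Phi(t)$. Letting $\bar\Phi(t)$ decrease to $\max(\epsilon_i,\epsilon_j)$ proves (13).

The risk of (2) splits over pairs, and $h(z)\le(1-z)_+$. Hence

$$\inf\mathcal R\le\frac{2e}K\sum_{i<j\le m}(\epsilon_i+\epsilon_j),$$

and optimising over $s$ gives $\inf\mathcal R\le2e(m-1)\epsilon_{\rm lin}$.

A point of class $i\le m$ is misclassified only if some $u_{ij}\le0$, and then its loss is at least $1/2$. The total error is therefore at most $1-m/K+2\mathcal R$. ∎

## C On the differentiability assumption

### C.1 Proof of Theorem 4(a)

Azagra [19] proved that every finite convex function on $\mathbb R^L$ can be approximated uniformly by real-analytic convex functions. Choose such functions with $\ell_k\le\tilde\ell_k\le\ell_k+\eta$. They satisfy (A1)–(A3), and every minimiser for $\tilde\ell$ is an $\eta$-minimiser for $\ell$. Apply Theorem 1 to $\tilde\ell$. ∎

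### C.2 Proof of Theorem 4(b)

Since $m(L)<K$, some group in Lemma 8 contains two classes $i$ and $j$. Put $S=\{i,j\}$. By (8), $A_i\cap A_j\subset A_{S^c}$. Taking orthogonal complements gives

$$\bigcap_{l\notin S}N_l\subset N_i+N_j.\tag{14}$$

We now use the partition consisting of $S$ and singletons, with $\sigma\le1$. Let $P_p$ be the mixture formed by its gates and the variables

$$\phi_a=\begin{cases}\chi_i+z_a,&y\in S,\\ M_az_a,&y\notin S,\end{cases}\qquad a=1,\dots,p,$$

where $M_a\ge1$.

**The mixtures become separable.** Give each class the gate of its group as a score, and add $\theta(\frac1p\sum_a\phi_a-\frac12)$ to the score of class $i$. Letting $\theta\to0$ shows that, for any choice of the $M_a$,

$$\epsilon_{\rm lin}(P_p)\le\omega(p,\sigma):=\mathbb P[Z\le\tfrac34]+2\bar\Phi(\sqrt p/4).\tag{15}$$

**A new coordinate is almost ignored.** Fix $P_p$, with minimal risk $\mathcal R_p^\star$, and let $M=M_{p+1}\to\infty$. We claim that the minimisers for $P_{p+1}$, parametrised as in (6), stay bounded. We also claim that each limit point is a minimiser for $P_p$, extended by $w_{p+1}=0$.

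The risk is non-decreasing in $M$ and coercive at $M=1$, and its minimum is at most $\mathcal R_p^\star$. This gives boundedness. It also shows that a limit point has risk at most $\mathcal R_p^\star$ for every $M$.

Let $w$ be the last weight of a limit point. By Lemma 6(a), $w\in N_l$ for all $l\notin S$. By (14), $w=v_i+v_j$ with $v_i\in N_i$ and $v_j\in N_j$.

Now delete $z_{p+1}$ from the output. The remaining new term $w\chi_i$ has the same effect on the loss as $v_j\chi_S$, which is available in $P_p$. So the resulting risk is at least $\mathcal R_p^\star$. If $w\ne0$, restoring $z_{p+1}$ strictly increases the risk, a contradiction. This proves the claim.

**Rank and overlap.** Define the *rank* of a minimiser as the rank of the matrix $(w_S,w_1,\dots,w_p)$. Define its *overlap* as one minus the total variation distance between its output laws in classes $i$ and $j$. Then $\epsilon_{\rm dec}$ is at least the overlap divided by $K$.

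In these two classes, $(Z,\phi)$ is a non-degenerate Gaussian whose law does not depend on the $M_a$. So the overlap depends only on the row space of the matrix, and it is continuous on matrices of fixed rank.

Let $r_p$ be the least rank of a minimiser for $P_p$. Let $o_p$ be the infimum of the overlap over minimisers of that rank. Overlap can only increase when a map is applied to the data, so

$$o_p\ge\mathbb E\big[2\bar\Phi(|Z|\sqrt p/2)\big]\ge\bar\Phi(\sqrt p).\tag{16}$$

The claim above and lower semicontinuity of rank give the following. For any $\gamma>0$, once $M_{p+1}$ is large enough,

$$r_{p+1}\ge r_p,\qquad\text{and}\qquad r_{p+1}=r_p\ \Longrightarrow\ o_{p+1}\ge o_p-\gamma.\tag{17}$$

**Conclusion.** Suppose (b) fails. Then for each $c>0$ there is $\delta(c)>0$ such that $\epsilon_{\rm lin}\le\delta(c)$ forces $\epsilon_{\rm dec}<c$ for every minimiser. Choose integers $0=p_0<p_1<\dots<p_{L+1}$, and then $\sigma$, so that

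$$\omega(p_{q+1},\sigma)\le\delta\Big(\frac{\bar\Phi(\sqrt{p_q})}{2K}\Big),\qquad q=0,\dots,L.\tag{18}$$

Choose $M_1,M_2,\dots$ in turn so that (17) holds with $\gamma=\bar\Phi(\sqrt{p_L})/(2p_{L+1})$.

The rank $r_p$ can increase at most $L$ times, so it is constant on some interval $[p_q,p_{q+1}]$. By (16) and (17), $o_{p_{q+1}}\ge\bar\Phi(\sqrt{p_q})/2$. Hence some minimiser for $P_{p_{q+1}}$ has $\epsilon_{\rm dec}\ge\bar\Phi(\sqrt{p_q})/(2K)$. This contradicts (15) and (18). ∎

### C.3 Proof of Theorem 4(c)

On $\mathbf 1^\perp\subset\mathbb R^3$, take

$$\ell_k(u)=\gamma\,\mathrm{CE}_k(u)+\sum_l(u_l-u_k)_+ ,$$

where $\gamma\in(0,1]$ is a small constant. Let $u$ be the output of a minimiser, on a mixture whose $\epsilon_{\rm lin}$ is small enough in terms of $\gamma$.

**No two outputs coincide identically.** Otherwise, let $T$ be a maximal set of identical outputs, with $|T|\ge2$. Let $s$ be a nearly optimal linear classifier. Gaussianity gives $\mathbb E_k(s_l-s_k)_+\le\zeta\,\mathbb E_k(s_k-s_l)$, where $\zeta\to0$ as $\epsilon_{\rm lin}\to0$.

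Perturb $u$ in the direction $\dot u_k=|T|^{-1}\sum_{l\in T}(s_k-s_l)$ for $k\in T$, and $\dot u_k=0$ otherwise. A class outside $T$ contributes zero to the derivative, because its loss is symmetric in the outputs in $T$ and almost surely differentiable at $u$. A class $k\in T$ contributes at most

$$\mathbb E_k\Big[-\gamma\dot u_k+2\sum_{l\in T}(s_l-s_k)_+\Big]\le\Big(2\zeta-\frac\gamma3\Big)\sum_{l\in T}\mathbb E_k(s_k-s_l)<0 .$$

This contradicts minimality. In particular, the loss is almost surely differentiable at $u$.

**Every pair is partly separated.** Put $D=u_i-u_j$, labelling the pair so that $\mathbb E_iD^2\ge\mathbb E_jD^2$. Let $\partial$ be the derivative along $e_i-e_j$. Stationarity gives $\sum_k\mathbb E_k[D\,\partial\ell_k]=0$.

By symmetry and convexity, the term of the third class is non-negative, and $D\,\partial(\ell_i+\ell_j)\ge2|D|$. Also $|\partial\ell_j|\le5$. Writing $\mathrm{TV}$ for the total variation distance between the two output laws, Cauchy–Schwarz gives

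$$2\,\mathbb E_i|D|\le(\mathbb E_i-\mathbb E_j)[D\,\partial\ell_j]\le10\sqrt{\mathrm{TV}\cdot\mathbb E_iD^2}.$$

Every Gaussian variable satisfies $(\mathbb E|D|)^2\ge\mathbb ED^2/3$. Hence $\mathrm{TV}\ge1/75$.

**One pair is well separated.** On $\mathbf 1^\perp$ we have $\mathrm{CE}_k(u)\ge\log3-u_k$. So $\mathcal R(u)\le\mathcal R(0)$ implies that, for some pair,

$$\mathbb E_i(-D)_++\mathbb E_jD_+\le\frac\gamma3(\mathbb E_iD-\mathbb E_jD).$$

For this pair, $D$ is not constant. Let $\sigma_i,\sigma_j$ be its standard deviations, and put $t=(\mathbb E_iD-\mathbb E_jD)/(\sigma_i+\sigma_j)$. By convexity of $\Psi$, the left side is at least $(\sigma_i+\sigma_j)\Psi(t)$. Thus $\Psi(t)\le\gamma t/3$. The overlap of this pair is at most $2\bar\Phi(t)$, which tends to zero with $\gamma$.

**Conclusion.** The three output laws are non-degenerate Gaussians on a common affine space of dimension at most two. Normalise the law of the third class to be standard. The Gaussians having overlap at least $1/300$ with it form a compact family, so any two of them have overlap bounded away from zero.

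For small $\gamma$, the well-separated pair therefore has overlap below $1/300$, and so does one other pair. The Bayes error is at most one third of the sum of the pairwise overlaps. Hence

$$\epsilon_{\rm dec}\le\frac13\Big(\frac{74}{75}+\frac2{300}\Big)<\frac13.\qquad∎$$

## D Proof of Proposition 5

In this appendix, $C$ denotes constants that depend only on $K$.

Take the scores $s_1=x_1-t/2$ and $s_k=\theta x_{K+k}$ for $k\ge2$. As $\theta\to0^+$, their error is at most $\bar\Phi(t/2)+(K-2)\bar\Phi(t/\sqrt2)\le Ke^{-t^2/8}=\delta$. So $\epsilon_{\rm lin}\le\delta$.

Absorb the factor $1/\sqrt d$ into $W$, and project the outputs onto $\mathbf 1^\perp$. Write the parameters as $\Theta=(\vartheta,W_2)$, where $W_2$ acts on the second block. Let $\mathcal R_0(\vartheta)=\mathcal R(\vartheta,0)$.

Without the second block, the model is well specified. So $\mathcal R_0$ is minimised by the true posterior parameter $\vartheta^\star$, whose weights are the projection of $\mathrm{diag}(t,\delta/2,\dots,\delta/2)$ on the first block and zero elsewhere. Put $\Theta^\star=(\vartheta^\star,0)$ and $\rho=\delta^2/(8t)$.

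**Parameters near $\Theta^\star$ fail.** Suppose $\|\Theta-\Theta^\star\|\le\rho$. For $v\in\mathbf 1^\perp$ we have $|W^\top v|\ge\delta|v|/4$. For $k,l\ge2$ it follows that

$$|v^\top W(\mu_k-\mu_l)|\le\frac\delta{\sqrt2}|W^\top v|+\sqrt2\,t\rho|v|\le\sqrt2\,\delta\,|W^\top v|.$$

The output laws of classes $2,\dots,K$ are therefore within total variation $\delta$ of each other. So the error is at least $1-2/K-\delta$.

**The population risk rises away from $\Theta^\star$.** For $\|\Theta-\Theta^\star\|\le1$ we have

$$\mathcal R(\Theta)\ge\frac MC\|W_2\|-Ct^2,\qquad \mathcal R(\Theta)\ge\mathcal R_0(\vartheta)-Ct\|W_2\|,\tag{19}$$

$$\mathcal R_0(\vartheta)-\mathcal R_0(\vartheta^\star)\ge e^{-Ct^2}\|\vartheta-\vartheta^\star\|^2.\tag{20}$$

The first bound in (19) comes from class 1. It uses $\mathrm{CE}_1(u)\ge\max_lu_l-u_1$, and $\max_lv_l\ge|v|/K$ for $v\in\mathbf 1^\perp$. The second follows from Jensen's inequality in the second block and the Lipschitz property of the loss.

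For (20), note that $\nabla^2\mathrm{CE}_k(u)\succeq K^{-1}e^{-2|u|}I$ on $\mathbf 1^\perp$. If a unit change in $\vartheta$ changes the output by $Y$, then

$$\mathbb E_2\big[e^{-2|u|}|Y|^2\big]\ge\frac{(\mathbb E_2|Y|)^2}{\mathbb E_2\,e^{2|u|}}\ge e^{-Ct^2}.$$

This bounds the Hessian of $\mathcal R_0$ from below on the unit ball, uniformly in $d$.

Now let $\|\Theta-\Theta^\star\|=\rho$. By the first bound in (19), either $\mathcal R(\Theta)\ge\mathcal R(\Theta^\star)+1$ or $\|W_2\|\le Ct^2/M\le\rho/2$. In the second case, the other two bounds give an excess risk of at least $e^{-Ct^2}\rho^2-Ct^3/M$. Since $e^{t^2}=(K/\delta)^8$, for $M\ge\delta^{-C}$ we obtain

$$\mathcal R(\Theta)-\mathcal R(\Theta^\star)\ge\frac1M\qquad\text{whenever }\|\Theta-\Theta^\star\|=\rho.\tag{21}$$

**Passing to the sample.** Maurer's vector contraction inequality [20] states that, for $\Lambda$-Lipschitz functions $h_\nu$, a class of vector-valued functions $f$, and independent random signs $\varepsilon$,

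$$\mathbb E\sup_f\sum_\nu\varepsilon_\nu h_\nu(f(x^\nu))\le\sqrt2\,\Lambda\ \mathbb E\sup_f\sum_{\nu,k}\varepsilon_{\nu k}f_k(x^\nu).$$

Let $\hat{\mathcal R}$ be the empirical mean loss. Together with symmetrisation, this inequality gives

$$\mathbb E\sup_{\|\Theta-\Theta^\star\|\le1}\big[(\mathcal R-\hat{\mathcal R})(\Theta)-(\mathcal R-\hat{\mathcal R})(\Theta^\star)\big]\le C\sqrt{\frac{1+\mathbb E|x|^2}n}\le\frac{CM}{\sqrt\alpha}.$$

The supremum is non-negative. By Markov's inequality and $\alpha\ge M^7$, it is at most $1/(3M)$ with probability at least $1-\delta$.

Minimise the penalty over the component of the weights along $\mathbf 1$, and divide by $n$. The result is a convex function of $\Theta$. On the unit ball around $\Theta^\star$, it takes values between $0$ and $C\lambda t^2/\alpha\le1/(3M)$.

By (21), the penalised empirical risk is then strictly larger on the sphere of radius $\rho$ than at its centre. By convexity, every minimiser lies inside that sphere, where the error is at least $1-2/K-\delta$. ∎

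## References

[1] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborová. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. *NeurIPS*, 2021. arXiv:2106.03791.

[2] F. Mignacco, F. Krzakala, Y. Lu, P. Urbani, L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. *ICML*, 2020.

[3] C. Thrampoulidis, S. Oymak, M. Soltanolkotabi. Theoretical insights into multiclass classification: a high-dimensional asymptotic view. *NeurIPS*, 2020.

[4] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

[5] R. Ghane, V. Malik, B. Hassibi. A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

[6] X. Mai, Z. Liao. High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.

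[7] M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 2022.

[8] B. Tan, A. Yang, C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

[9] T. W. Anderson, R. R. Bahadur. Classification into two multivariate normal distributions with different covariance matrices. *Annals of Mathematical Statistics*, 1962.

[10] M. Loog, R. P. W. Duin, R. Haeb-Umbach. Multiclass linear dimension reduction by weighted pairwise Fisher criteria. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2001.

[11] P. M. Long, R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.

[12] S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

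[13] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*, 2020.

[14] P. M. Long, R. A. Servedio. Consistency versus realizable H-consistency for multiclass classification. *ICML*, 2013.

[15] H. G. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 2016.

[16] E. L. Allwein, R. E. Schapire, Y. Singer. Reducing multiclass to binary: a unifying approach for margin classifiers. *Journal of Machine Learning Research*, 2000.

[17] A. Daniely, S. Sabato, S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. *NeurIPS*, 2012.

[18] M. Norton, A. Mafusalov, S. Uryasev. Soft margin support vector classification as buffered probability minimization. *Journal of Machine Learning Research*, 2017.

[19] D. Azagra. Global and fine approximation of convex functions. *Proceedings of the London Mathematical Society*, 2013.

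[20] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
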